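# Path-independent decision making on a budget: E-admissibility squares the budget, maximality does not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budgeted decision rule returns at most $k$ acts. The budgeted rules proposed for credal sets give up path independence, which maximality and E-admissibility both satisfy. We determine what it costs to keep it. We first prove that every path-independent budgeted rule returning only E-admissible acts reduces, for small stakes and at almost every initial position, to maximising expected utility under at most $k$ precise probabilities. No independence, continuity or measurability axiom is assumed. On a credal set of dimension $d$, such rules need a budget of order $\varepsilon^{-d}$ to guarantee relative regret $\varepsilon$. We then construct, for every credal polytope, a path-independent rule that returns only maximal acts and needs a budget of order $\varepsilon^{-d/2}$. This order is optimal among all rules.

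**Keywords:** Imprecise probabilities · Decision · Regret · Path independence.

## 1 Introduction

Two rules are commonly used to decide with a convex set of probabilities. Maximality [19] discards an act when some other act is better under every probability in the set. E-admissibility [10] keeps an act when it is optimal under at least one of them. Both can keep arbitrarily many acts. Nakharutai, Destercke and Troffaes [13,14] therefore introduced *budgeted* rules, which keep at most $k$. They asked which properties such rules should have, and proposed consistency with the classical rules as a first requirement.

Their rules can drop an act merely because a competitor has been withdrawn, which is Chernoff's objection to minimax regret [5]. They are thus not *path independent* [15]: shortlisting the parts of a problem and then shortlisting the survivors need not give the shortlist of the whole. This matters most for the very large problems that motivate budgets.

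We show that the cost of path independence depends on which classical rule one wants to respect. With E-admissibility, nothing does better in the worst case than fixing $k$ precise probabilities in advance, and the required budget is squared. With maximality, on a credal polytope, it grows only by a constant factor.

The first statement rests on a representation theorem. Seidenfeld, Schervish and Kadane [16] and De Bock [6] derive E-admissibility from axioms that include an independence condition and an Archimedean condition. We assume neither, and obtain a local representation. Machina's local expected utility [11] is similar in spirit, but concerns a single preference that is assumed smooth. Path-independent rules are known to be unions of maximisers of orders [2], but the number of orders needed can exceed the budget [7].

The second statement rests on a new rule. Its rate is the one that Dudley [8] and Bronshtein and Ivanov [3] obtained for approximating convex bodies. The quadratic gap between fixed and adaptively chosen directions is also known, for instance from the streaming algorithm of Hershberger and Suri [9]. These methods adapt to the given input, while the mergeable kernels of [1] require a frame of reference fixed in advance. The difficulty here is to serve all locations and scales with one budget, while being exactly path independent and never returning a dominated act.

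Section 2 gives the definitions and the main result. Section 3 treats E-admissibility, Section 4 constructs the new rule, and Section 5 concludes.

## 2 Preliminaries and definitions

Let $\mathcal X$ be a set of $m$ states. An *act* is an element of $\mathbb R^{\mathcal X}$, and real numbers are identified with constant acts. A *menu* is a finite non-empty set of acts. The credal set $\mathcal P$ is a closed convex set of probability mass functions, of affine dimension $d\ge1$. We write
$$\overline{\mathbb E}(f)=\max_{p\in\mathcal P}\mathbb E_p(f),\qquad \|f\|=\max_{p\in\mathcal P}|\mathbb E_p(f)|,$$
and $|v|$ for the Euclidean norm of a vector $v$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $\mathcal P$.

A *decision rule* $D$ maps each menu $A$ to a non-empty subset $D(A)$. It is *$k$-budgeted* if $D(A)$ never has more than $k$ elements. An act $b$ *dominates* $a$ if $\mathbb E_p(b)>\mathbb E_p(a)$ for all $p\in\mathcal P$. Maximality $D_M$ returns the undominated acts. E-admissibility $D_E$ returns the acts that maximise $\mathbb E_p$ for some $p\in\mathcal P$, so $D_E(A)\subseteq D_M(A)$.

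Following [13], $D$ is *strongly consistent* with $D'$ if $D(A)\subseteq D'(A)$ for all $A$, and *weakly consistent* with $D'$ if these sets always intersect.

**Definition 1.** *A rule $D$ is* path independent *if, for all menus $B\subseteq A$,*

- *(P1) $D(A)\cap B\subseteq D(B)$;*
- *(P2) if $D(A)\subseteq B$, then $D(B)\subseteq D(A)$.*

Condition (P1) is Chernoff's condition, also called Sen's $\alpha$. Together, (P1) and (P2) are equivalent to the identity $D(A\cup B)=D(D(A)\cup D(B))$ for all menus $A$ and $B$ [2]. Both conditions are preserved by unions of rules.

*Example 1.* In Example 1 of [13], the regret rule with $k=1$ selects $a_4$ from $\{a_1,\dots,a_5\}$, but it selects $a_1$ from $\{a_1,a_3,a_4\}$. In Example 3 there, the metric rule with $k=2$ selects $\{a_1,a_4\}$, but it selects $\{a_2,a_3\}$ once $a_1$ is withdrawn. Both rules violate (P1).

We evaluate a shortlist $S\subseteq A$ by its setwise regret [18],
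$$R(S,A):=\max_{p\in\mathcal P}\Big(\max_{a\in A}\mathbb E_p(a)-\max_{a\in S}\mathbb E_p(a)\Big).$$
This is the worst loss of a decision maker who settles on some $p\in\mathcal P$ and then chooses within $S$. It differs from the criteria of [13,14], where the choice within $S$ is made before $p$ is known. We measure it against the spread $\Delta(A):=\max_{a,b\in A}\overline{\mathbb E}(a-b)$, which is the diameter of $A$ for $\|\cdot\|$.

**Definition 2.** *The* relative regret *of a rule $D$ is*
$$\rho(D):=\sup_{A:\ \Delta(A)>0}\frac{R(D(A),A)}{\Delta(A)}.$$

For a finite non-empty $Q\subseteq\mathcal P$, let $D_Q$ be the rule that returns one maximiser of $\mathbb E_q$ for each $q\in Q$, taking the lexicographically largest in case of a tie. It is $|Q|$-budgeted, path independent and strongly consistent with $D_E$.

**Theorem 1.** *Let $k\ge1$.*

1. *Among path-independent $k$-budgeted rules that are strongly consistent with $D_E$, the infimum of $\rho$ equals*
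$$\inf_{|Q|\le k}\rho(D_Q)=\Theta(k^{-1/d}).$$
2. *If $\mathcal P$ is a polytope, there is a path-independent $k$-budgeted rule $D$, strongly consistent with $D_M$ and weakly consistent with $D_E$, such that*
$$\rho(D)=O(k^{-2/d}).$$
3. *Every $k$-budgeted rule $D$ has $\rho(D)=\Omega(k^{-2/d})$.*

Parts 1 and 2 are proved in Sections 3 and 4. Part 3 is the standard lower bound, and we prove it now because its notation is used again.

Let $\delta_k$ be the largest $\delta$ such that $\mathcal P$ contains $k+1$ points at mutual Euclidean distance at least $\delta$. Comparing volumes gives $\delta_k=\Theta(k^{-1/d})$. For $q\in\mathcal P$, define the *Brier act* $b_q:=2q-|q|^2$. The probability simplex has diameter $\sqrt2$, so
$$\mathbb E_p(b_q)=|p|^2-|p-q|^2,\qquad \|b_q-b_{q'}\|\le\min\{2,\,3|q-q'|\}.\tag{1}$$

*Proof of Theorem 1, part 3.* Take the Brier acts of $k+1$ points at mutual distance at least $\delta_k$. Some $b_q$ is not returned. The regret at $p=q$ is then at least $\delta_k^2$, and the spread is at most $2$. ∎

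## 3 Budgeted decision rules consistent with E-admissibility

In Sections 3.1 and 3.2, $D$ is any path-independent rule that is strongly consistent with $D_E$. Null sets refer to Lebesgue measure on $\mathbb R^{\mathcal X}$.

### 3.1 Compatible orders

Call a strict total order $\succ$ on the set of all acts *compatible* if the greatest element of every menu $A$ belongs to $D(A)$. The first lemma is the decomposition of Aizerman and Malishevski [2], extended by compactness.

**Lemma 1.** *If $a\in D(A)$, then $a$ is the greatest element of $A$ for some compatible order.*

*Proof.* Take a menu $F\supseteq A$. We list its elements from greatest to least, always removing an element of $D(F')$, where $F'$ is the set not yet listed. As long as $D(F')\not\subseteq A$, remove an element outside $A$. When this first fails, $D(F')\subseteq A\subseteq F'$, so $a\in D(F')$ by (P2). Remove $a$, and then continue with arbitrary elements of $D(F')$.

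In this list $a$ comes first among the elements of $A$. By (P1), the first element of any menu $B\subseteq F$ lies in $D(B)$. Each requirement on the desired order involves finitely many acts, so compactness of the space of binary relations gives an order on all acts. ∎

For a compatible order and an act $z$, define
$$\Pi_\succ(z):=\{p\in\mathcal P:\ \mathbb E_p(f)\le\mathbb E_p(z)\text{ for all }f\preceq z\}.$$
The act $z$ is E-admissible in every menu of which it is the greatest element. Since $\mathcal P$ is compact, $\Pi_\succ(z)$ is therefore non-empty. By definition,
$$p\in\Pi_\succ(z)\ \text{ and }\ \mathbb E_p(f)>\mathbb E_p(z)\quad\Longrightarrow\quad f\succ z.\tag{2}$$
In particular, $f\succ z$ whenever $f>z$ in every state.

The next lemma is an analogue, for orders, of the almost-everywhere differentiability of monotone functions [4].

**Lemma 2.** *For every compatible order there is a Borel set $G_\succ$, with null complement, such that for all $z\in G_\succ$:*

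1. *$\Pi_\succ(z)$ consists of a single point $p_\succ(z)$;*
2. *if $z_n\to z$ and $p_n\in\Pi_\succ(z_n)$, then $p_n\to p_\succ(z)$.*

*Proof.* For a rational act $v$ and an integer $n\ge1$, let $Z_{v,n}$ be the set of $z$ such that $\Pi_\succ(z)$ contains $p$ and $q$ with $\mathbb E_p(v)>1/n$ and $\mathbb E_q(v)<-1/n$. Two distinct mass functions are linearly independent, so these countably many sets cover all points where $\Pi_\succ$ is not a singleton.

Consider the open cone
$$K=\{tv':\ t>0,\ \max_x|v'(x)-v(x)|<1/n\}.$$
If $z,z'\in Z_{v,n}$ and $z'-z\in K$, then (2) at $z$ gives $z'\succ z$, while (2) at $z'$ gives $z\succ z'$. Hence differences of points of $Z_{v,n}$ avoid $K$. As $K$ is open, the same holds for the closure of $Z_{v,n}$. This closure meets each line parallel to $v$ at most once, and is null by Fubini's theorem.

Next, for a rational act $f$, let $L_f=\{z:z\succ f\}$. If $z$ is in the closure of $L_f$, then $z+t$ is in its interior for every $t>0$. So the boundary of $L_f$ meets each line parallel to the constant acts at most once, and is null too.

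Let $G_\succ$ be the complement of all these closures and boundaries. The first claim holds on it. For the second, let $p$ be a limit point of $(p_n)$, and let $g\preceq z$. Any rational $f$ that is below $g$ in every state satisfies $f\prec z$. Thus $z$ is in the interior of $L_f$, and $f\prec z_n$ for large $n$. It follows that $\mathbb E_p(f)\le\mathbb E_p(z)$. Letting $f\to g$ shows that $p\in\Pi_\succ(z)$, so $p=p_\succ(z)$. ∎

In particular, $p_\succ$ is continuous on $G_\succ$, and hence measurable.

### 3.2 Local representation

The menu $z+tA$ offers the acts of $A$, at stake $t>0$, to a decision maker whose initial position is $z$.

**Theorem 2.** *For almost every $z$, there is a non-empty compact set $Q_z\subseteq\mathcal P$ with the following property. For every menu $A$, all sufficiently small $t>0$, and every $a\in A$:*

1. *if $a$ is the unique maximiser of $\mathbb E_q$ on $A$ for some $q\in Q_z$, then $z+ta\in D(z+tA)$;*
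2. *if $a$ maximises $\mathbb E_q$ on $A$ for no $q\in Q_z$, then $z+ta\notin D(z+tA)$.*

*If $D$ is $k$-budgeted, then $Q_z$ has at most $k$ elements.*

There may be uncountably many compatible orders, each with its own exceptional set, and the order that explains a choice may change with $t$. A density argument deals with both difficulties.

*Proof.* Let $\mathcal O$ be the countable family of finite, possibly empty, unions of open balls with rational centres and radii. For $O\in\mathcal O$, consider the measurable sets
$$\{z\in G_\succ:\ p_\succ(z)\in O\},$$
indexed by all compatible orders. Countably many of them have a union that contains each of the others up to a null set. To see this, maximise the Gaussian measure of a countable union.

Collect the corresponding orders, for all $O$, in a non-empty countable family $\mathcal C$. Put $G=\bigcap_{\succ\in\mathcal C}G_\succ$. For $z\in G$, let $Q_z$ be the closure of $\{p_\succ(z):{\succ}\in\mathcal C\}$. The sets
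$$Y_O:=\{z\in G:\ Q_z\cap O=\emptyset\}$$
are measurable. By the choice of $\mathcal C$, *every* compatible order satisfies
$$p_\succ(y)\notin O\quad\text{for almost all }y\in Y_O.\tag{3}$$
By Lebesgue's density theorem, almost every $z\in G$ is a density point of each $Y_O$ that contains it. Fix such a $z$, a menu $A$ and an act $a\in A$.

*First claim.* Being a unique maximiser is an open condition on $q$, so we may assume $q=p_\succ(z)$ with ${\succ}\in\mathcal C$. Let $b\in A\setminus\{a\}$. By Lemma 2, for small $t$, every $p\in\Pi_\succ(z+tb)$ satisfies $\mathbb E_p(a)>\mathbb E_p(b)$. Then $z+ta\succ z+tb$ by (2). So $z+ta$ is the greatest element of $z+tA$, and is returned.

*Second claim.* As $Q_z$ is compact, there is a $\gamma>0$ such that the compact set
$$H=\{p\in\mathcal P:\ \mathbb E_p(a)+\gamma\ge\max_{b\in A}\mathbb E_p(b)\}$$
is disjoint from $Q_z$. Choose $O\in\mathcal O$ containing $H$ and disjoint from $Q_z$. Then $z$ is a density point of $Y_O$. So, for all small $t$, the cube $z+t\big(a+(0,\gamma)^m\big)$ meets $Y_O$ in a set of positive measure.

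Suppose that $z+ta\in D(z+tA)$ for such a $t$. Lemma 1 gives a compatible order for which $z+ta$ is greatest in $z+tA$. By (3), the cube contains a point $y\in G_\succ$ with $p:=p_\succ(y)\notin O$. For every $b\in A$ we have $y\succ z+ta\succeq z+tb$, and therefore
$$\mathbb E_p(z+tb)\le\mathbb E_p(y)\le\mathbb E_p(z+ta)+t\gamma.$$
This says that $p\in H\subseteq O$, a contradiction.

Finally, suppose that $Q_z$ has $k+1$ distinct points. By (1), the first claim applies to every act in the menu of their Brier acts. So $D$ is not $k$-budgeted. ∎

*Example 2.* The $\Gamma$-maximax rule maximises $\overline{\mathbb E}(a)$. With lexicographic tie-breaking, it is $1$-budgeted, path independent and strongly consistent with $D_E$. Here $Q_z$ consists of the probability attaining $\overline{\mathbb E}(z)$, whenever it is unique. So $Q_z$ can vary with $z$, and the restriction to small stakes cannot be removed.

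### 3.3 Consequences for regret

*Proof of Theorem 1, part 1.* Let $D$ be a rule in the stated class. Take $z$ as in Theorem 2 and put $Q=Q_z$. If every $q\in Q$ has a unique maximiser in $A$, then
$$D(z+tA)=z+tD_Q(A)\quad\text{for small }t.$$
The ratio of regret to spread is unchanged by $A\mapsto z+tA$. Hence $R(D_Q(A),A)\le\rho(D)\Delta(A)$ for such menus.

For a general menu, add to each act $\gamma$ times its rank in increasing lexicographic order. For small $\gamma>0$, this breaks all ties exactly as $D_Q$ does. Letting $\gamma\to0$ gives $\rho(D_Q)\le\rho(D)$. The rules $D_Q$ belong to the class, so the two infima are equal.

For the upper bound, choose $k$ points of $\mathcal P$ successively, each as far as possible from the previous ones. Every $p\in\mathcal P$ is then within $\delta_k$ of some $q$ in the resulting set $Q$. If $a$ is optimal for $p$ and $b$ is optimal for $q$, then
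$$\mathbb E_p(a-b)\le\mathbb E_p(a-b)-\mathbb E_q(a-b)=O\big(|p-q|\,\|a-b\|\big),$$
because $\mathcal P$ contains a ball of its affine hull. Thus $\rho(D_Q)=O(\delta_k)$. The matching lower bound is Theorem 3 below. ∎

That lower bound needs only (P1). It also applies to *translation-invariant* rules, that is, those with $D(A+f)=D(A)+f$ for all acts $f$.

**Theorem 3.** *Let $D$ be $k$-budgeted and satisfy (P1). If $D$ is strongly consistent with $D_E$, or is translation invariant, then $\rho(D)\ge\delta_k/6$.*

*Proof.* Take $q_0,\dots,q_k\in\mathcal P$ at mutual distance at least $\delta_k$, and let $B=\{b_0,\dots,b_k\}$ be their Brier acts. We may assume $b_0\notin D(B)$. For $j\ge1$, put $f_j=b_j-b_0$ and $e_j=|q_j-q_0|^2\in(0,2]$. By (1),
$$\mathbb E_{q_0}(f_j)=-e_j,\qquad\|f_j\|\le3e_j/\delta_k.$$
Fix $L>2$.

Suppose first that $D$ is strongly consistent with $D_E$. Let $A$ consist of $B$ and the acts $c_j=b_0+(L/e_j)f_j+1$. For $j\ge1$,
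$$b_j=(1-e_j/L)\,b_0+(e_j/L)\,c_j-e_j/L,$$
so $b_j$ is not E-admissible in $A$. Also $b_0\notin D(A)$, by (P1). Only acts $c_j$ can be returned, so the regret at $q_0$ is at least $L-1$. The spread is at most $6L/\delta_k+2$.

Suppose next that $D$ is translation invariant. Let $A$ consist of all sums $\sum_jn_jf_j$ with non-negative integers $n_j$ satisfying $\sum_jn_je_j\le L$. If $f\in A$ and $\mathbb E_{q_0}(f)\ge2-L$, then $A$ contains $B+f-b_0$. The act $f$ is rejected from this translate of $B$, and hence from $A$. Since $0\in A$, the regret at $q_0$ is at least $L-2$. The spread is at most $6L/\delta_k$.

In both cases, let $L\to\infty$. ∎

## 4 Rounding-based budgeted decision rule

By Section 3, about $k^2$ fixed probabilities achieve relative regret of order $k^{-2/d}$. We will use that many, but compute their expectations with deliberate rounding errors. The errors are small enough to preserve the regret bound. They are also correlated in such a way that, on any menu, only $O(k)$ distinct acts win.

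### 4.1 Definition

Let $\mathcal P$ be a polytope, and triangulate it into $d$-dimensional simplices using its extreme points. We define a rule for each simplex, and let $D_N$ be the union of these rules. The parameter is $N=2^J$, with $J\ge1$ an integer.

Fix a simplex with vertices $p_0,\dots,p_d$. The *coordinates* of an act are $a[i]:=\mathbb E_{p_i}(a)$, and we write $u\cdot a=\sum_iu_ia[i]$. The *ideal point* of a menu is the vector $I(A)$ with entries $\max_{a\in A}a[i]$.

Give *priority* to acts with a larger sum of coordinates, breaking ties lexicographically. For a function $U$ and a menu $B$, let $\operatorname{best}(U,B)$ be the maximiser of $U$ on $B$ with the highest priority. This is the greatest element of $B$ for a total order that depends only on $U$.

A *scale* is a number $s=2^n$ with $n\in\mathbb Z$. A *box* of scale $s$ is a set
$$C=\prod_{i=0}^d[c_i,c_i+2s),\qquad c_i\in s\mathbb Z,$$
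and $A\cap C$ denotes the acts of $A$ whose coordinate vector lies in $C$.

A *weight vector* is a vector $u\in\{0,N^{-2},2N^{-2},\dots,1\}^{d+1}$ with $\max_iu_i=1$. Write its entries in binary, as $u_i=\sum_{j=0}^{2J}u_{ij}2^{-j}$. Let $\lfloor t\rfloor_w:=w\lfloor t/w\rfloor$, and define
$$w_j:=2^{\,j-2J-\lceil|j-J|/2\rceil},\qquad
U_{u,s}(a):=\sum_{i=0}^d\sum_{j=0}^{2J}u_{ij}\,2^{-j}\,\big\lfloor a[i]\big\rfloor_{sw_j}.\tag{4}$$
As in the truncated multiplication of computer arithmetic, less significant digits of the weights multiply coarser roundings of the payoffs.

The $w_j$ are powers of two, with $N^{-3}\le w_0\le\dots\le w_{2J}$. Each $U_{u,s}$ is non-decreasing in every coordinate. Since $\sum_{n\in\mathbb Z}2^{-\lceil|n|/2\rceil}=5$,
$$0\le u\cdot a-U_{u,s}(a)\le\eta s,\qquad\text{where }\eta:=5(d+1)N^{-2}.\tag{5}$$

**Definition 3.** *On a menu $A$, the rule of the simplex returns:*

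1. *the acts $\operatorname{best}(\mathbb E_{p_i},A)$, for $i=0,\dots,d$;*
2. *the* winners *$\operatorname{best}(U_{u,s},A\cap C)$, for every weight vector $u$, every scale $s$, and every box $C$ of scale $s$ such that $I(A)\in C$ and $A\cap C\ne\emptyset$.*

### 4.2 Example and computation

*Example 3.* Take $d=1$, $J=2$ and $s=32$. The rounding steps $sw_j$ are $1,2,8,8,16$. For $u=(1,11/16)$,
$$U_{u,s}(a)=\lfloor a[0]\rfloor_1+\tfrac12\lfloor a[1]\rfloor_2+\tfrac18\lfloor a[1]\rfloor_8+\tfrac1{16}\lfloor a[1]\rfloor_{16}.$$
Among acts with $a[1]\in[8,16)$, the last two terms are constant. The four weights $u_1=8/16,\dots,11/16$ therefore rank these acts identically. Exact expectations could select four different acts.

Only finitely many scales need to be examined. When $2s$ is below every positive difference between corresponding coordinates, a box containing $I(A)$ contains only acts located at $I(A)$. When $sN^{-3}$ exceeds every $|a[i]|$, doubling $s$ changes neither the sets $A\cap C$ nor the rankings. For fixed $\mathcal P$ and rational data, $D_N(A)$ is thus computable in time polynomial in $N$ and the input size.

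The rule uses one expectation per act and extreme point, and no pairwise upper expectations. By the next lemma, a long menu can be read one act at a time, in any order, while storing only the current shortlist.

### 4.3 Path independence, consistency and regret

**Lemma 3.** *$D_N$ is path independent, strongly consistent with $D_M$ and weakly consistent with $D_E$.*

*Proof.* It suffices to treat one simplex. The acts of the first kind are E-admissible, and they remain selected in every sub-menu that contains them.

Let $a$ be a winner for a box $C$, and let $a\in B\subseteq A$. Coordinatewise, $I(B)$ lies between $a$ and $I(A)$, so $I(B)\in C$. The act $a$ is still best in $B\cap C$. This proves (P1).

Suppose now that $B\subseteq A$ contains every returned act. The acts of the first kind are then unchanged, and $I(B)=I(A)$. Every box used for $A$ still contains its winners. So the same boxes are used for $B$, with the same winners. This proves (P2).

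Finally, suppose that $b\in A$ dominates a winner $a\in A\cap C$. Then $b$ lies between $a$ and $I(A)$, so $b\in A\cap C$. It has $U_{u,s}(b)\ge U_{u,s}(a)$ and a higher priority than $a$, a contradiction. ∎

**Lemma 4.** $\rho(D_N)\le11(d+1)N^{-2}$.

*Proof.* Let $\Delta=\Delta(A)>0$ and $p\in\mathcal P$. Write $p=\sum_i\lambda_ip_i$ in a simplex of the triangulation that contains it. Choose a scale $s\in[\Delta,2\Delta)$. The box with $c_i=\lfloor\min_{a\in A}a[i]\rfloor_s$ contains all of $A$, and also $I(A)$.

Put $\lambda^*=\max_i\lambda_i\le1$ and $u_i=\lfloor\lambda_i/\lambda^*\rfloor_{N^{-2}}$. Let $b$ be the winner for $u$ in this box. By (5), every $a\in A$ satisfies $u\cdot(a-b)\le\eta s$. Hence
$$\mathbb E_p(a-b)\le\lambda^*\big(\eta s+(d+1)N^{-2}\Delta\big)\le11(d+1)N^{-2}\Delta.\qquad∎$$

### 4.4 Number of returned acts

Fix a simplex and a menu $A$, and write $I=I(A)$. If some act has coordinate vector $I$, every winner is the act of highest priority in $A$. So assume that there is no such act.

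The boxes of scale $s$ that contain $I$ have lower corners
$$c_i(s)=\lfloor I_i\rfloor_s-\tau_is,\qquad\tau\in\{0,1\}^{d+1}.$$
Fix $\tau$. Let $B_s$ be the set of acts of $A$ in this box, and $W_s$ its set of winners. The corners $c_i(s)$ are non-increasing in $s$, so $B_s$ grows with $s$. Also, $B_s$ is empty for small $s$. If it is always empty there is nothing to count. Otherwise, let $s_0$ be the least scale with $B_{s_0}\ne\emptyset$.

We first show that a scale contributes fewer winners when it is far above $s_0$. The proof uses Minty's parametrisation of a monotone relation [12], which also underlies the bounds of [3,8].

**Lemma 5.** *If $\ell$ is an integer with $0\le\ell\le J/2$, and $s\ge16^\ell s_0$, then*
$$|W_s|=O\big(N^d\,2^{-\ell d/2}\big).$$

*Proof.* Consider the pairs $(u,a)$ with $a=\operatorname{best}(U_{u,s},B_s)$. For each pair, put $y_i=(I_i-a[i])/s\in[0,2)$. Comparing $a$ with an act of $B_{s_0}$, and using (5) and $16^\ell\le N^2$, we get
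$$\sum_iu_iy_i\le2(d+1)16^{-\ell}+\eta\le7(d+1)16^{-\ell}.$$
Set $\sigma_i=1$ if $u_i\le4^{-\ell}$, and $\sigma_i=-1$ otherwise. In the second case, $y_i\le7(d+1)4^{-\ell}$.

Classify the pairs by $\sigma$ and by an index at which $u$ equals $1$. There are $O(1)$ classes. Fix one, and renumber the coordinates so that $u_0=1$. Define $\tilde u,\tilde y\in\mathbb R^d$ by
$$\tilde u_i=2^{\sigma_i\ell}u_i,\qquad\tilde y_i=2^{-\sigma_i\ell}y_i,\qquad i=1,\dots,d.$$
For either sign of $\sigma_i$, both entries are $O(2^{-\ell})$.

Take two pairs $(u,a)$ and $(u',a')$ in the class. By (5), $u\cdot(y-y')\le\eta$ and $u'\cdot(y'-y)\le\eta$. When we add these inequalities, coordinate $0$ cancels, and we obtain $(\tilde u-\tilde u')\cdot(\tilde y-\tilde y')\le2\eta$. Therefore
$$|\tilde u-\tilde u'|^2+|\tilde y-\tilde y'|^2\le\big|(\tilde u-\tilde y)-(\tilde u'-\tilde y')\big|^2+4\eta.\tag{6}$$
Group the pairs by the cell containing $\tilde u-\tilde y$ in a grid of side $1/N$. There are $O((N2^{-\ell})^d)$ groups. By (6), both $\tilde u$ and $\tilde y$ vary by $O(1/N)$ within a group.

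Put $j_i=J+\sigma_i\ell$. Within a group, $u_i$ varies by $O(2^{-j_i})$, and $a[i]$ varies by
$$O\big(s\,2^{j_i-2J}\big)=O\big(2^{\ell/2}sw_{j_i}\big).$$
So the *signature*
$$\Big(\lfloor u_i\rfloor_{2^{-j_i}},\ \lfloor a[i]\rfloor_{sw_{j_i}}\Big)_{i=1}^d$$
takes $O(2^{\ell d/2})$ values in each group, and $O(N^d2^{-\ell d/2})$ values in the class.

It remains to show that the signature determines the winner. Suppose that $(u,a)$ and $(u',a')$ have the same signature. For $i\ge1$ and $j>j_i$, the roundings of $a[i]$ and $a'[i]$ in (4) agree. For all other $(i,j)$, the digits $u_{ij}$ and $u'_{ij}$ agree. Hence
$$0\le U_{u,s}(a)-U_{u,s}(a')=U_{u',s}(a)-U_{u',s}(a')\le0.$$
The acts are tied for both weight vectors, and both ties are broken by the same priority. So $a=a'$. ∎

This bound stops improving when $\ell$ reaches $J/2$, and a menu can span arbitrarily many scales. We therefore need a second argument.

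**Lemma 6.** *There is a set of $O(J)$ scales such that the union of the $W_s$ over all other scales has $O(1)$ elements.*

*Proof.* Put $h(s)=sN^{-3}$. All box corners and rounding steps at scale $s$ are multiples of $h(s)$. This gives the following fact.

> (∗) If $a\in W_s$, $b\in A$, and $\lfloor b[i]\rfloor_{h(s)}\ge\lfloor a[i]\rfloor_{h(s)}$ for all $i$, then $a=b$ or $a$ has priority over $b$.

Indeed, such a $b$ lies in $B_s$ and has $U_{u,s}(b)\ge U_{u,s}(a)$ for every $u$.

Define the *type* of a pair $(s,a)$ with $a\in W_s$ as
$$T=\{i:\ \lfloor a[i]\rfloor_{h(s)}=\lfloor I_i\rfloor_{h(s)}\}.$$
There are at most $2^{d+1}$ types. Fix one that occurs, and let $(s_T,b)$ be a pair of that type with least scale. Let $s'$ be the least scale with $h(s')\ge2(d+1)s_T$. There are $O(J)$ scales in $[s_T,s')$. It thus suffices to show that pairs $(s,a)$ of type $T$ with $s\ge s'$ involve at most $2^{d+1}$ acts.

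Take such a pair, and write $h=h(s)$. For $i\in T$, the numbers $b[i]$ and $I_i$ share a cell of the grid of step $h(s_T)$, hence also a cell of the grid of step $h$. So $\lfloor b[i]\rfloor_h=\lfloor a[i]\rfloor_h$. For $i\notin T$, we have $I_i-b[i]<2s_T\le h$, so
$$\lfloor b[i]\rfloor_h\ge\lfloor I_i\rfloor_h-h\ge\lfloor a[i]\rfloor_h.$$
By (∗), the sum of the coordinates of $a$ is at least that of $b$. Therefore
$$\sum_i(I_i-a[i])\le\sum_i(I_i-b[i])<2(d+1)s_T\le h(s').$$
All terms on the left are non-negative, so $a$ lies in one of $2^{d+1}$ fixed cells of the grid of step $h(s')$. By (∗) again, $a$ has the highest priority among the acts of $A$ in its cell of step $h$, and hence in its smaller cell of step $h(s')$. Each of the $2^{d+1}$ cells thus supplies at most one act. ∎

*Proof of Theorem 1, part 2.* Write $s=2^ns_0$. For $0\le n<2J$, apply Lemma 5 with $\ell=\lfloor n/4\rfloor$. Summing a geometric series, these scales contribute $O(N^d)$ winners.

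For $n\ge2J$, apply it with $\ell=\lfloor J/2\rfloor$, which gives $O(N^{3d/4})$ winners per scale. By Lemma 6, these scales together contribute $O(JN^{3d/4})+O(1)=O(N^d)$ winners.

Now sum over $\tau$ and over the simplices, and add the acts of the first kind. We get $|D_N(A)|\le\kappa N^d$ for all $A$, where $\kappa$ depends only on $\mathcal P$.

If $k\ge\kappa2^d$, choose the largest $N=2^J$ with $\kappa N^d\le k$. Lemmas 3 and 4 give the result. For the boundedly many smaller values of $k$, use $D_{\{q\}}$ with any $q\in\mathcal P$, whose relative regret is at most $1$. ∎

## 5 Discussion and conclusion

Table 1 restates the results as the budget needed for relative regret $\varepsilon$.

| Requirements on the rule | Budget |
|---|---|
| None | $\Theta(\varepsilon^{-d/2})$ |
| Strong consistency with $D_E$ and translation invariance | $\Theta(\varepsilon^{-d/2})$ |
| Path independence and strong consistency with $D_M$ | $\Theta(\varepsilon^{-d/2})$ |
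| Path independence and strong consistency with $D_E$ | $\Theta(\varepsilon^{-d})$ |
| Path independence and translation invariance | $\Theta(\varepsilon^{-d})$ |

**Table 1.** Optimal budgets for a credal polytope of dimension $d$.

The first two rows are classical rates. The second is attained by $A\mapsto a^\circ+D_N(D_E(A)-a^\circ)$, where $a^\circ$ is the lexicographically largest act of $A$. The last two rows are attained by the rules $D_Q$.

Without a budget, acts that are maximal but not E-admissible do nothing for setwise regret, since $R(D_E(A),A)=0$. On a budget they become necessary: for large $k$, every path-independent rule with the optimal rate must sometimes return an act that is optimal for no probability in the credal set.

Randomisation separates the last two rows of the table. The proofs in Section 4 use only that the payoff grids are nested and have the stated steps. For each simplex and coordinate, we may therefore replace $2^n\mathbb Z$ by $2^n\mathbb Z+\sum_{l<n}\xi_l2^l$, with independent fair bits $\xi_l$. Every realisation keeps the guarantees of Theorem 1, part 2, and the law of the rule is translation invariant.

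No such remedy exists for E-admissibility. A random $k$-budgeted rule omits one of $2k$ Brier acts with probability at least $1/2$. If its realisations satisfy (P1) and are strongly consistent with $D_E$, the proof of Theorem 3 gives a worst-case expected relative regret of at least $\delta_{2k-1}/12$.

Two questions remain open. The constants in Section 4 grow quickly with $d$ and have not been optimised, so we do not know how small a budget already benefits from rounding. Also, Section 3 covers all credal sets, whereas Section 4 uses a finite triangulation. We do not know whether strong consistency with maximality still costs only a constant factor when the credal set has a curved boundary.
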